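# Error bounds and a local limit theorem for the stationary distribution of the state-dependent single server queue in heavy traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi, Miyazawa and Sakuma found the weak heavy traffic limit of the stationary queue length when the arrival and service speeds are step functions of the queue length. For more general speeds they need third moments and a density condition, and they conjecture that the latter is superfluous.

We prove this conjecture and bound the error of an explicit product formula for the stationary distribution. We assume finite variances, speeds bounded above and away from zero, and a drift of order $\varepsilon$ that is at most $-c\varepsilon$ beyond a level of order $1/\varepsilon$. If the arrival speed and the scaled drift have bounded variation, the Kolmogorov error is $O(\omega(\varepsilon))$. Here $\omega(\varepsilon)\to0$ is a truncated moment, which is of order $\varepsilon$ under third moments. If the interarrival or service distribution is spread out, the same bound holds in total variation with no regularity of the speeds. The order $\omega(\varepsilon)$ cannot be improved in general. Finally, the total variation error vanishes for all speeds in our class if and only if the two distributions avoid an explicit lattice resonance.

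**Keywords:** single server queue, state-dependent speeds, stationary distribution, heavy traffic, rate of convergence, local limit theorem, Palm distribution.

## 1 Introduction

The multi-level queue of Atar and Miyazawa [2] is driven by two renewal processes whose speeds are step functions of the queue length. Its process limit in heavy traffic is a reflected diffusion with discontinuous coefficients $b$ and $\sigma$. Kobayashi, Miyazawa and Sakuma [8, Theorem 3.1] proved the steady-state counterpart. The scaled stationary queue length converges weakly to the distribution with density
$$h(x)=\frac{\mathrm{const}}{\sigma^2(x)}\exp\Big(\int_0^x\frac{2b(y)}{\sigma^2(y)}\,dy\Big),\qquad x\ge0, \tag{1.1}$$
which is the stationary density of that diffusion [12].

The strongest result known to us is in their sequel [9]. It allows piecewise continuous speeds, and it assumes finite third moments and an unbounded, spread-out interarrival distribution. Beyond step functions, the limit is identified there only under a *density condition*: every vague subsequential limit of the scaled stationary distributions must have a density. It is conjectured in [9] that this condition can be dropped.

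We prove this conjecture, and we obtain the limit (1.1) for bounded measurable coefficients, with eventually negative drift, under second moments. Our main result, Theorem 3.1, goes beyond weak convergence in two ways.

First, it gives error bounds for a single system. For the multi-level queue they need no assumption beyond those of [8]. Under third moments and the usual parametrization of the drifts, the Kolmogorov error has exact order $n^{-1/2}$.

Secondly, it approximates the individual probabilities of the queue length. This works for arbitrarily irregular speeds in our heavy traffic class, unless the interarrival and service distributions are resonant in the sense of Section 2.1. For every resonant pair it fails, already in a two-level queue.

Like [8, 9], we start from the stationary equation, or basic adjoint relationship (BAR), in the form developed in [3, 11]. Braverman and Scully [4] combined the BAR with Stein's method to bound diffusion approximation errors for queues with general clocks. Kugler [10] proved a local limit theorem for the maximum of a random walk, which corresponds to the waiting time under constant speeds.

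Our approach attaches a perturbed random walk to each queue length $k$. The construction is suggested by the distributional form of Little's law [7]. The BAR then gives two identities for one Palm measure. One involves the probability of $k$, and the other involves the mean drift below $k$. We connect them by a Wiener-type deconvolution, a technique familiar from renewal theory (e.g., see [6]). The last step is a Stein equation for a birth–death distribution, in the spirit of [5].

Section 2 sets up the model, and Section 3 states the results. They are proved in Section 4, and Section 5 lists what remains open. Stability and the sharpness of the rate are treated in the Appendix.

## 2 Preliminaries and assumptions

We write $x\wedge y=\min(x,y)$, $x^+=\max(x,0)$, $x^-=(-x)^+$ and $\mathbb E[Y;B]=\mathbb E[Y1_B]$.

### 2.1 The state-dependent queue

The state is $X(t)=(L(t),R_e(t),R_d(t))$. Here $L(t)$ is the queue length, and $R_e(t),R_d(t)$ are the nominal residual arrival and service times. While $L(t)=k$, these decrease at speeds $\lambda(k)$ and $\mu(k)$, where $\mu(0)=0$.

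When $R_e$ reaches $0$, a customer arrives and $R_e$ restarts from an independent copy of $T_A$. When $R_d$ reaches $0$, a customer departs and $R_d$ restarts from an independent copy of $T_S$. At a tie we process the departure first, which does not affect $X(t)$. We assume:

**(2.a)** $T_A$ and $T_S$ are independent and positive, with unit means and finite variances satisfying $\sigma_A^2+\sigma_S^2>0$.

Let $F$ be the distribution of $\xi=T_A-T_S$, and put
$$\theta=\frac2{\sigma_A^2+\sigma_S^2},\qquad \omega(\varepsilon)=\mathbb E\big[\xi^2(\varepsilon|\xi|\wedge1)\big].$$
Then $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$, and $\omega(\varepsilon)\ge\omega(1)\varepsilon$ for $\varepsilon\le1$. If $T_A,T_S$ have moments of order $2+\gamma$ with $0<\gamma\le1$, then $\omega(\varepsilon)=O(\varepsilon^\gamma)$.

The distribution $F$ is *spread out* if some convolution power of it has a nonzero absolutely continuous part. This holds if $T_A$ or $T_S$ is spread out. It is *arithmetic* if it is carried by $s\mathbb Z$ for some $s>0$, and the largest such $s$ is its span. In that case independence gives a unique $a\in[0,s)$ with
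$$T_A,\ T_S\in a+s\mathbb Z\quad\text{a.s.}$$
We call $(T_A,T_S)$ **resonant** if $F$ is arithmetic and $a\ne0$. For example, the pair is resonant if both variables are uniform on $\{1/2,3/2\}$.

### 2.2 Heavy traffic assumptions

Let $\delta(k)=1-\mu(k)/\lambda(k)$, so that $\delta(0)=1$. For a fixed $M\ge1$ and a small $\varepsilon>0$, we assume:

**(2.b)** $M^{-1}\le\lambda(k)\le M$ for $k\ge0$, and $|\delta(k)|\le M\varepsilon$ for $k\ge1$.

**(2.c)** $\delta(k)\le-\varepsilon/M$ for $k>M/\varepsilon$.

The positive constants $C,c,\varepsilon_0$ depend only on $M$ and the distributions of $T_A,T_S$, and $C,c$ may change from line to line. We always take $\varepsilon\le\varepsilon_0$, where in particular $(1+\theta)M\varepsilon_0\le1/2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\downarrow0$, uniformly over the speeds. We abbreviate $\omega=\omega(\varepsilon)$.

### 2.3 Stationary framework and Palm distributions

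The next lemma is proved in Appendix A.1.

**Lemma 2.1.** *Under (2.a)–(2.c), the arrivals to an empty system are regeneration points with finite mean cycle length, and $X(\cdot)$ has a unique stationary distribution.*

Let $\pi$ be the stationary distribution of the queue length. Dividing both speeds by $\lambda(k)$ is a random time change. It gives the *normalized queue*, with speeds $1$ and $1-\delta(k)$, whose stationary queue length distribution $q$ satisfies
$$\pi(k)=\frac{q(k)/\lambda(k)}{\sum_jq(j)/\lambda(j)}. \tag{2.1}$$

From now on, $X=(L,R_e,R_d)$ under $\mathbb P$ is the stationary state of the normalized queue. Its arrival rate is $1$, and by stationarity so is its departure rate. Let $\mathbb P_e$ and $\mathbb P_d$ be the Palm distributions of the state *just before* an arrival and a departure, respectively.

Let $f(j,x,y)$ be Lipschitz in $(x,y)$, uniformly in $j$. Suppose that each jump of $f(X(\cdot))$ has size at most a constant times $1+T$, where $T$ is the variable drawn at that jump. Then $f(X(1))-f(X(0))$ is integrable. It has mean zero because its two terms have the same distribution. This gives the BAR
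$$\mathbb E[\mathcal Hf(X)]+\mathbb E_e[f(L+1,T_A,R_d)-f(X)]+\mathbb E_d[f(L-1,R_e,T_S)-f(X)]=0, \tag{2.2}$$
where $T_A,T_S$ are independent of $X$, and $\mathcal Hf$ is the derivative of $f$ along the motion between jumps.

Between jumps, $R_d-R_e$ moves with velocity $\delta(L)$. It therefore spends no time at any given point while $\delta(L)\neq0$. So the value assigned to the derivative at a kink of a function of $R_d-R_e$ is irrelevant.

## 3 Main results

Define a probability distribution on $\mathbb Z_+$ by
$$p(k)=\frac{\mathrm{const}}{\lambda(k)}\prod_{j=1}^k\Big(\frac{\lambda(j)}{\mu(j)}\Big)^{\theta}. \tag{3.1}$$
For exponential $T_A$ and $T_S$ we have $\theta=1$, and (3.1) is the exact birth–death formula. Put
$$V=\sum_{k\ge0}|\lambda(k+1)-\lambda(k)|+\frac1\varepsilon\sum_{k\ge1}|\delta(k+1)-\delta(k)|,\qquad k_\varepsilon=\frac{\sqrt{\omega(\varepsilon)}}{\varepsilon}=o(1/\varepsilon).$$
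The Kolmogorov and total variation distances are denoted by $d_{\rm K}$ and $d_{\rm TV}$.

**Theorem 3.1.** *Assume (2.a)–(2.c).*

*(i) We have $d_{\rm K}(\pi,p)\le C(1+V)\,\omega(\varepsilon)$.*

*(ii) If $F$ is spread out, or if $F$ is arithmetic and $(T_A,T_S)$ is not resonant, then*
$$d_{\rm TV}(\pi,p)\le C\,\omega(\varepsilon).$$

*(iii) If $(T_A,T_S)$ is not resonant, then, uniformly over the speeds,*
$$d_{\rm TV}(\pi,p)=o(1),\qquad \sup_{k>k_\varepsilon}|\pi(k)-p(k)|=o(\varepsilon).$$

*(iv) If $(T_A,T_S)$ is resonant, then $\liminf_{\varepsilon\downarrow0}d_{\rm TV}(\pi,p)>0$ for the two-level queue with $\lambda\equiv1$ and $\mu(k)=1+\varepsilon1(k>1/\varepsilon)$, $k\ge1$.*

**Remark 3.1.** The order $\omega(\varepsilon)$ in (i) and (ii) is attained. For suitable constant speeds, $d_{\rm K}(\pi,p)\ge c\,\omega(\varepsilon)$ if the third moments are finite and $\theta\ne1$. The same holds if $T_S$ is exponential and $\mathbb E[T_A^3]=\infty$. See Appendix A.2.

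The next bound needs neither the drift condition nor non-resonance.

**Proposition 3.1.** *Under (2.a) and (2.b), every stationary distribution satisfies $\sup_k\pi(k)\le C\varepsilon$.*

We now take a sequence of queues indexed by $n$, with $\varepsilon=n^{-1/2}$. Let $L^{(n)}$ have distribution $\pi^{(n)}$, and let $\nu^{(n)}$ be the distribution of $n^{-1/2}L^{(n)}$. Write $x_n=\lceil n^{1/2}x\rceil$.

**Corollary 3.1.** *Assume (2.a)–(2.c) for all large $n$, with a common $M$. Suppose that, for almost every $x>0$,*
$$\lambda^{(n)}(x_n)\to\lambda_\infty(x),\qquad n^{1/2}\big(\lambda^{(n)}(x_n)-\mu^{(n)}(x_n)\big)\to b(x). \tag{3.2}$$
*Let $\nu$ have the density $h$ of (1.1), with $\sigma^2=(\sigma_A^2+\sigma_S^2)\lambda_\infty$. Then $\nu^{(n)}$ converges weakly to $\nu$. If $(T_A,T_S)$ is not resonant, then also*
$$n^{1/2}\pi^{(n)}(x_n)\to h(x),$$
*both in $L^1(0,\infty)$ and at every $x>0$ where the first limit in (3.2) holds.*

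**Remark 3.2.** The heavy traffic condition (2.f) of [9] implies our (2.b) and (3.2). By Proposition 3.1, every vague subsequential limit of $\nu^{(n)}$ then has a bounded density. So the density condition always holds, which proves the conjecture of [9]. The negative drift condition of [9] implies our (2.c), and the interarrival distribution there is spread out. Under those assumptions, Theorem 3.1(ii) gives $d_{\rm TV}(\pi^{(n)},p^{(n)})=O(n^{-1/2})$.

In the multi-level queue, the speeds are $\lambda_i^{(n)},\mu_i^{(n)}$ on $(\ell^{(n)}_{i-1},\ell^{(n)}_i]$ for $i=1,\dots,K$. Here $\ell_0^{(n)}=0$, $\ell_K^{(n)}=\infty$ and $\lambda^{(n)}(0)=\lambda_1^{(n)}$. The assumptions of [8, Theorem 3.1] imply (2.a) and
$$\ell_i^{(n)}=\ell_in^{1/2}+O(1)\ \ (i<K),\qquad \lambda_i^{(n)}=\lambda_i+O(n^{-1/2}),\qquad b_i^{(n)}\equiv n^{1/2}(\lambda_i^{(n)}-\mu_i^{(n)})\to b_i, \tag{3.3}$$
with $0<\ell_1<\dots<\ell_{K-1}$, all $\lambda_i>0$ and $b_K<0$. The distribution $\nu$ is then the limit found in [8].

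**Corollary 3.2.** *For the multi-level queue under (2.a) and (3.3), let $r_n=\omega(n^{-1/2})+\max_i|b_i^{(n)}-b_i|$. Then, for large $n$ and with constants independent of $n$,*
$$cn^{-1/2}\le d_{\rm K}(\nu^{(n)},\nu)\le Cr_n,\qquad \Big|n^{-1/2}\mathbb E[L^{(n)}]-\int_0^\infty xh(x)\,dx\Big|\le Cr_n.$$
*In particular, $d_{\rm K}(\nu^{(n)},\nu)$ has exact order $n^{-1/2}$ if the third moments are finite and $b_i^{(n)}=b_i+O(n^{-1/2})$.*

## 4 Proofs of the main results

Define
$$J(k)=\mathbb E[\delta(L);L\le k],\qquad \zeta(k)=q(k)-\theta J(k).$$
For exponential clocks, $\zeta\equiv0$ is the birth–death balance equation. Our plan is to show that $\zeta$ is small in general. Section 4.1 derives two identities from the BAR, Section 4.2 uses them to estimate $\zeta$, and Section 4.3 recovers $\pi$ from these estimates. Part (iv) and the corollaries are proved in Sections 4.4 and 4.5.

### 4.1 Basic facts

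This subsection uses only (2.a), (2.b) and stationarity. Let $R=1+R_e+R_d$.

**Lemma 4.1.** *For $k\ge0$,*
$$\mathbb P_e(L=k)=\mathbb P_d(L=k+1),\qquad \mathbb E[\delta(L)]=0,\qquad \mathbb E|\delta(L)|\le2M\varepsilon, \tag{4.1}$$
$$\mathbb E[R_d;L=0]=q(0)\le M\varepsilon,\qquad \mathbb E[R]\le C, \tag{4.2}$$
$$\mathbb P_e(L<k)\le\mathbb P(L\le k)\le\mathbb P_e(L\le k)+M\varepsilon. \tag{4.3}$$

*Proof.* The equalities in (4.1) are (2.2) for $f=1(j>k)$ and $f=y$. The second gives $q(0)=-\mathbb E[\delta(L);L\ge1]\le M\varepsilon$, and hence the bound in (4.1).

The value of $R_d$ during an idle period has mean one and is independent of the length of that period. So $\mathbb E[R_d;L=0]=q(0)$. Taking $f=(x\wedge B)^2$ and $f=(y\wedge B)^2$ and letting $B\to\infty$, we get $2\mathbb E[R_e]=\mathbb E[T_A^2]$ and $2\mathbb E[(1-\delta(L))R_d]=\mathbb E[T_S^2]$. This proves (4.2).

For $f=(x\wedge B)1(j\le k)$, the departure term of (2.2) is nonnegative. Letting $B\to\infty$ gives the first inequality of (4.3). For $f=(y\wedge B)1(j>k)$, the arrival term is nonnegative, so
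$$\mathbb E[1-\delta(L);L>k]\ge\mathbb P_d(L>k+1)=\mathbb P_e(L>k).$$
This gives the second inequality. ∎

Take independent copies $T_{A,j},T_{S,j}$ of $T_A,T_S$, independent of the queue. Put $D_0=0$ and
$$D_j=-(T_{A,1}+\dots+T_{A,j}),\qquad D_{-j}=T_{S,1}+\dots+T_{S,j},\qquad j\ge1.$$
Define random variables $Z_k$ and measures $m_k$ on $\mathbb R$ by
$$Z_k=R_d-R_e+D_{k-L},\qquad m_k(\phi)=\mathbb E_e[\phi(Z_k);L\ge k]+\mathbb E_d[\phi(Z_k);L\le k]. \tag{4.4}$$
Thus $m_k$ records $Z_k$ at those events which move the queue length away from $k$. By (4.1) it is a probability measure. Its arrival part lies on $(0,\infty)$ and its departure part on $(-\infty,0]$, so $m_k((-\infty,0])=\mathbb P_e(L<k)$.

The sequence $(D_j)_{j\in\mathbb Z}$ decreases strictly from $\infty$ to $-\infty$. By the subadditivity of renewal functions,
$$\mathbb E\,\#\{j:D_j\in[u,u']\}\le C(1+u'-u),\qquad u\le u'. \tag{4.5}$$
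Let $H(u)=\min\{j\in\mathbb Z:D_j<u\}$ and $N_u=L+H(u-R_d+R_e)$. Then $\{Z_k<u\}=\{N_u\le k\}$. Since $H(0)=1$, (4.5) yields
$$\mathbb E\big[|N_u-L|\,\big|\,X\big]\le C(R+|u|),\qquad \mathbb E\big[|N_u-H(u)|\,\big|\,X\big]\le L+CR. \tag{4.6}$$
We put $J(k,u)=\mathbb E[\delta(L);Z_k<u]$.

We need two kernels:
$$\kappa(z)=\theta\,\mathbb E[(z-\xi)^--z^-],\qquad
g(z)=\begin{cases}\mathbb E[T_S\wedge(T_A-z)^+],&z\ge0,\\ \mathbb E[T_A\wedge(T_S+z)^+],&z\le0.\end{cases} \tag{4.7}$$
We have $\kappa(z)=\theta\mathbb E(\xi-z)^+$ for $z\ge0$ and $\kappa(z)=\theta\mathbb E(z-\xi)^+$ for $z\le0$. So $\kappa$ is a probability density; it is the centered equilibrium density of $\xi$ (cf. [13]). The function $g$ is the density of the difference of independent variables with densities $\mathbb P(T_A>x)$ and $\mathbb P(T_S>x)$ on $x\geq 0$.

Both kernels are continuous, positive at $0$ and monotone on each side of $0$, and $g\le1$. Their Fourier transforms at $t\ne0$ are
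$$\widehat\kappa(t)=\frac{\theta(1-\mathbb Ee^{\mathrm it\xi})}{t^2},\qquad \widehat g(t)=\frac{(1-\mathbb Ee^{\mathrm itT_A})(1-\mathbb Ee^{-\mathrm itT_S})}{t^2}. \tag{4.8}$$

For a function $\phi$, write $\phi_u=\phi(\cdot-u)$ and $\|\phi\|_*=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\phi|$. Both $\|\kappa\|_*$ and $\|g\|_*$ are finite. For a finite signed measure $\Lambda$, let $\|\Lambda\|$ be its total variation norm, and let $[\Lambda]_\varepsilon=\int(\varepsilon|u|\wedge1)\,|\Lambda|(du)$. We identify densities with measures. Since $g$ has a finite first moment,
$$[g]_\varepsilon\le C\varepsilon,\qquad [\kappa]_\varepsilon=\theta\,\mathbb E\int_0^{|\xi|}(|\xi|-z)(\varepsilon z\wedge1)\,dz\le\frac{\theta\omega}2. \tag{4.9}$$

**Lemma 4.2.** *For $k\ge0$, $u\in\mathbb R$ and measurable $\phi$ with $\|\phi\|_*<\infty$,*
$$m_k(\kappa_u)=\theta J(k,u), \tag{4.10}$$
$$|q(k)-m_k(g)|\le\mathbb E\big[|\delta(L)|;\ L=k\text{ or }N_0\in\{k,k+1\}\big], \tag{4.11}$$
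$$|m_k(\phi)|\le C\varepsilon\|\phi\|_*,\qquad \sum_{k\ge0}|m_k(\phi)|\le C\|\phi\|_*. \tag{4.12}$$

*Proof.* Apply (2.2) to $f(X)=\mathbb E[(Z_k-u)^-\mid X]$, for which $\mathcal Hf(X)=-\delta(L)\mathbb P(Z_k<u\mid X)$.

At an arrival with $L<k$, the new $R_e$ replaces one copy of $T_A$ in $D_{k-L}$. The conditional law of $Z_k$ given the state before the event is therefore unchanged. The same holds at a departure with $L>k$, where the new $R_d$ replaces one copy of $T_S$. At every other event, $Z_k$ changes in law by an independent copy of $-\xi$. The jump terms thus add up to $\theta^{-1}m_k(\kappa_u)$, which proves (4.10).

Next let $f(X)$ be the conditional expectation, given $X$, of
$$\begin{cases}Z_{k+1}^--Z_k^-=T_{S,L-k}\wedge Z_{k+1}^-,&L>k,\\ R_e\wedge R_d,&L=k,\\ Z_{k-1}^+-Z_k^+=T_{A,k-L}\wedge Z_{k-1}^+,&L<k.\end{cases}$$
It lies in $[0,1]$ when $L\neq k$, and (2.2) applies. Consider an arrival from the state $(j,0,y)$.

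- If $j\ge k$, then $f=0$ before the arrival. Its mean afterwards is $\mathbb E[T_S\wedge(T_A-y-D_{k-j})^+]=\mathbb E[g(y+D_{k-j})]$.
- If $j=k-1$, the value before and the mean afterwards both equal $\mathbb E[T_A\wedge y]$.
- If $j<k-1$, both equal $\mathbb E[T_A\wedge(y+D_{k-1-j})^+]$.

Symmetrically, a departure from $(j,x,0)$ has mean jump $\mathbb E[g(-x+D_{k-j})]$ if $j\le k$, and mean jump zero if $j>k$. So the jump terms add up to $m_k(g)$. Computing $\mathcal Hf$ in the three cases, we get the exact identity
$$q(k)=m_k(g)+\mathbb E\big[\delta(L)\{1(L=k,R_d<R_e)-1(L>k,N_0=k+1)+1(L<k,N_0=k)\}\big].$$
This implies (4.11).

By (4.1) and (4.10), $m_k(\kappa_u)\le C\varepsilon$ for all $u$. Since $\kappa\ge c$ near $0$, each unit interval has $m_k$-measure at most $C\varepsilon$. By (4.4) and (4.5), each unit interval has $\sum_km_k$-measure at most $C$. This proves (4.12). ∎

*Proof of Proposition 3.1.* By (4.1), (4.11) and (4.12), $q(k)\le C\varepsilon$. Now use (2.1). ∎

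### 4.2 Estimates for the balance equation

From here on we also assume (2.c). We first bound the partial sums of $\zeta$.

**Lemma 4.3.** *We have*
$$\mathbb E[|\delta(L)|R]\le C\omega,\qquad \sup_k\Big|\sum_{j=0}^k\zeta(j)\Big|\le C\omega, \tag{4.13}$$
$$\varepsilon\mathbb E[L]+\sum_{k\ge0}|J(k)|\le C,\qquad \big|1+\theta\,\mathbb E[L\delta(L)]\big|\le C\omega. \tag{4.14}$$

*Proof.* Let $U$ have density $\kappa$. Integrating (4.10) over $u<0$ gives
$$\int\mathbb P(U>z)\,m_k(dz)=\theta\,\mathbb E[\delta(L)Z_k^-].$$
Fubini's theorem applies because $\mathbb E[Z_k^-]\le\mathbb E[R_e]+k$. By (4.12) and (4.9), the left side differs from $m_k((-\infty,0])$ by at most
$$\mathbb E\big[m_k([-|U|,|U|])\big]\le\mathbb E\big[C\varepsilon(1+|U|)\wedge1\big]\le C\omega.$$
Hence
$$\big|\mathbb P_e(L<k)-\theta\,\mathbb E[\delta(L)Z_k^-]\big|\le C\omega,\qquad k\ge0. \tag{4.15}$$

Take $k=0$. We have $Z_0^-\ge R_e-R_d$ on $\{L=0\}$, and $Z_0^-\le R_e$ always. Therefore
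$$\mathbb E[R_e;L=0]\le\mathbb E[R_d;L=0]+M\varepsilon\mathbb E[R_e]+C\omega.$$
With (4.2), this proves the first bound of (4.13).

Next, $|Z_k^--D_{k-L}^-|\le R$ and $\mathbb E[D_{k-L}^-\mid X]=(k-L)^+$. So (4.15) becomes
$$\mathbb P_e(L<k)=\theta\,\mathbb E[\delta(L)(k-L)^+]+O(\omega)=\theta\sum_{j<k}J(j)+O(\omega),$$
uniformly in $k$. Together with (4.3) and $|J(k)|\le2M\varepsilon$, this proves the second bound of (4.13).

By (4.1), $J(k)=-\mathbb E[\delta(L);L>k]$. Thus $|J(k)|\le M\varepsilon\mathbb P(L>k)$ for all $k$, and $J(k)\ge M^{-1}\varepsilon\mathbb P(L>k)$ for $k\ge M/\varepsilon$. The partial sums of $J$ are bounded by (4.13), so the first bound of (4.14) follows. The second follows from (4.13) as $k\to\infty$, because $\sum_kJ(k)=-\mathbb E[L\delta(L)]$. ∎

To bound $\zeta$ itself, we approximate $g$ by combinations of translates of $\kappa$.

**Lemma 4.4.** *Let $\Lambda$ be a finite signed measure with $\Lambda(\mathbb R)=1$. Then*
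$$\sum_{k\ge0}|\zeta(k)|\le C\big(\|g-\Lambda*\kappa\|_*+\omega\|\Lambda\|+[\Lambda]_\varepsilon\big). \tag{4.16}$$
*Moreover, for $k>k_\varepsilon$,*
$$|q(k)-m_k(g)|\le C\varepsilon\sqrt\omega,\qquad |m_k(\Lambda*\kappa)-\theta J(k)|\le C\varepsilon\big(\sqrt\omega\,\|\Lambda\|+[\Lambda]_{\sqrt\omega}\big). \tag{4.17}$$

*Proof.* By (4.10),
$$\zeta(k)=\big(q(k)-m_k(g)\big)+m_k(g-\Lambda*\kappa)+\theta\int\big(J(k,u)-J(k)\big)\,\Lambda(du).$$
By (4.11) and (4.12), the first two terms have $\ell^1$ norms at most $C\varepsilon$ and $C\|g-\Lambda*\kappa\|_*$. For the third, (4.6) and (4.13) give
$$\sum_k|J(k,u)-J(k)|\le\mathbb E\big[|\delta(L)|\,|N_u-L|\big]\le C(\omega+\varepsilon|u|).$$
Since $H(u)$ is independent of $L$, we have $\mathbb E[\delta(L);H(u)\le k]=0$. So (4.6) and Lemma 4.3 also give
$$\sum_k|J(k,u)|\le\mathbb E\big[|\delta(L)|\,|N_u-H(u)|\big]\le C.$$
Hence $\sum_k|J(k,u)-J(k)|\le C(\omega+(\varepsilon|u|\wedge1))$, which proves (4.16).

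Now let $k>k_\varepsilon$. The indicators $1(N_u\le k)$ and $1(L\le k)$ agree outside the event
$$\{|L-k|\le k_\varepsilon\}\cup\{|N_u-L|+1>k_\varepsilon\}.$$
For $u=0$, this event also contains the event in (4.11). On its first part we have $L\ge1$. By $q\le C\varepsilon$ and Markov's inequality, the expectation of $|\delta(L)|$ over the whole event is at most
$$C\varepsilon^2(k_\varepsilon+1)+C(\omega+\varepsilon|u|)/k_\varepsilon\le C\varepsilon\sqrt\omega\,(1+|u|).$$
It is also at most $2M\varepsilon$. Both bounds in (4.17) follow. ∎

We use three classical facts of harmonic analysis (see [14]).

- An element of a commutative unital Banach algebra is invertible if no character vanishes on it. The characters of $L^1(\mathbb R)$ are the maps $f\mapsto\widehat f(t)$, $t\in\mathbb R$.
- A finite measure on $s\mathbb Z$ whose Fourier transform has no zero is invertible under convolution.
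- If $f_1,f_2\in L^1(\mathbb R)$, $\widehat f_1$ has compact support and $\widehat f_2$ has no zero, then $f_1\in f_2*L^1(\mathbb R)$.

**Lemma 4.5.** *In each of the following statements, $\Lambda$ is a finite signed measure of total mass one that does not depend on $\varepsilon$ or on the speeds.*

*(a) If $F$ is not arithmetic, then $\|g-\Lambda*\kappa\|_*$ can be made arbitrarily small.*

*(b) If $F$ is arithmetic with span $s$, then $\tau(z)=s^{-1}(1-|z|/s)^+$ has the form $\Lambda*\kappa$.*

*(c) Under the hypothesis of Theorem 3.1(ii), $g=\Lambda*\kappa$ with $[\Lambda]_\varepsilon\le C\omega$.*

*Proof.* In each case $\Lambda*\kappa$ will be a probability density, so $\Lambda$ has mass one.

(a) By (4.8), $\widehat\kappa$ has no zero. If $\Phi$ is a Fejér kernel, the third fact shows that $\Phi*g=\Lambda*\kappa$, and we may take $\Lambda$ real. Moreover,
$$\|g-\Phi*g\|_*\le\int\Phi(u)\|g-g_u\|_*\,du.$$
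The function $u\mapsto\|g-g_u\|_*$ is bounded, and it tends to $0$ as $u\to0$ by dominated convergence. So the integral vanishes as $\Phi$ concentrates at $0$.

(b) The function $\kappa$ is linear between the points of $s\mathbb Z$. Hence $\kappa=\Theta*\tau$, where the probability measure $\Theta$ has mass $s\kappa(u)$ at each $u\in s\mathbb Z$. The transform $\widehat\Theta$ has period $2\pi/s$. It has no zero in $[-\pi/s,\pi/s]$, because $\widehat\kappa$ has none there. So $\Theta$ is invertible, and $\tau=\Theta^{-1}*\kappa$.

(c) We first find measures $G$ and $\Theta$, with $\Theta$ invertible, such that
$$g=G*\Theta^{-1}*\kappa,\qquad [G]_\varepsilon+[\Theta]_\varepsilon\le C\omega.$$

In the non-resonant arithmetic case, $T_A,T_S\in s\mathbb Z$. Then $g$ too is linear between the points of $s\mathbb Z$, so $g=G*\tau$ for a probability measure $G$. Take $\Theta$ from (b). The bound follows from (4.9), since $\tau$ has bounded support.

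In the spread-out case, let $I$ be the unit mass at $0$, and let $F_A,\check F_S$ be the laws of $T_A,-T_S$. Put
$$\Theta=\kappa+\theta(I-F),\qquad G=g+(I-F_A)*(I-\check F_S).$$
By (4.8), $\widehat G=(1+t^2)\widehat g$ and $\widehat\Theta=(1+t^2)\widehat\kappa$, and the latter has no zero. The bound again follows from (4.9), so only invertibility remains.

Let $\chi$ be a character of the algebra of finite complex measures. If $\chi$ does not vanish on the ideal $L^1(\mathbb R)$, then $\chi(\Theta)=\widehat\Theta(t)\ne0$ for some $t$. Otherwise $|\chi(F)|^j$ is at most the mass of the singular part of $F^{*j}$, which is less than $1$ for some $j$. In that case $\chi(\Theta)=\theta(1-\chi(F))\ne0$. Thus $\Theta$ is invertible.

In both cases, we finish with the inequality
$$[\Lambda_1*\Lambda_2]_\varepsilon\le[\Lambda_1]_\varepsilon\|\Lambda_2\|+\|\Lambda_1\|[\Lambda_2]_\varepsilon.$$
Truncate $\Theta^{-1}$ to a compactly supported $\Theta'$ such that $\Xi=I-\Theta*\Theta'$ has norm at most $1/2$. Then $[\Theta']_\varepsilon\le C\varepsilon$, $[\Xi]_\varepsilon\le C\omega$ and $[\Xi^{*j}]_\varepsilon\le j2^{1-j}[\Xi]_\varepsilon$. Since $\Theta^{-1}=\Theta'*\sum_{j\ge0}\Xi^{*j}$, we obtain $[G*\Theta^{-1}]_\varepsilon\le C\omega$. ∎

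### 4.3 Computing the stationary distribution

Let $\Pi(k)=\prod_{j=1}^k(1-\theta\delta(j))^{-1}$. Let $\bar q$ and $\bar p$ be the probability distributions proportional to $\Pi$ and $\Pi/\lambda$. By (2.b) and (2.c),
$$\frac{\Pi(k)}{\Pi(j)}\le Ce^{-c\varepsilon(k-j)}\quad(j\le k),\qquad \frac c\varepsilon\le\sum_k\Pi(k)\le\frac C\varepsilon. \tag{4.18}$$
The product $\prod_{j=1}^k(1-\delta(j))^{-\theta}$ in (3.1) obeys the same bounds. Its logarithm differs from $\log\Pi(k)$ by at most $C\varepsilon^2k$. Therefore
$$|p(k)-\bar p(k)|\le C\varepsilon^2e^{-c\varepsilon k}. \tag{4.19}$$
Also, $\bar q(k)-\bar q(k-1)=\theta\delta(k)\bar q(k)$ for $k\ge1$, which gives
$$\bar q(k)=-\theta\sum_{j>k}\delta(j)\bar q(j),\qquad \theta\sum_kk\,\delta(k)\bar q(k)=-1. \tag{4.20}$$

For a bounded sequence $\phi$, put $\operatorname{var}\phi=\sum_k|\phi(k+1)-\phi(k)|$ and $\phi^\circ=\phi-\sum_j\bar q(j)\phi(j)$. Define $w(0)=0$ and
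$$w(k)=-\frac{\theta}{\Pi(k-1)}\sum_{j<k}\Pi(j)\phi^\circ(j)\quad(k\ge1),\qquad \psi=\phi^\circ+\delta w. \tag{4.21}$$

**Lemma 4.6.** *We have $\|\psi\|_\infty\le C\|\phi\|_\infty$ and*
$$\sum_k(q(k)-\bar q(k))\phi(k)=\sum_k\zeta(k)\psi(k). \tag{4.22}$$
*The absolute value of (4.22) is at most $C\omega\,(\operatorname{var}\phi+V\|\phi\|_\infty)$.*

*Proof.* Since $\sum_j\Pi(j)\phi^\circ(j)=0$, the sum in (4.21) is the negative of the sum over $j\ge k$. So (4.18) gives $\|w\|_\infty\le C\|\phi\|_\infty/\varepsilon$, and the bound on $\psi$ follows.

From (4.21), $w(k+1)-w(k)=-\theta\psi(k)$ for $k\geq 0$. Summation by parts, which is justified by (4.14), gives
$$\theta\sum_kJ(k)\psi(k)=\sum_k\delta(k)q(k)w(k).$$
Hence $\sum_k\zeta(k)\psi(k)=\sum_kq(k)\phi^\circ(k)$, which is (4.22).

For the last claim we may assume that $V$ and $\operatorname{var}\phi$ are finite. Put
$$\alpha(k)=\phi(k+1)-\phi(k)+(\delta(k+1)-\delta(k))w(k).$$
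Since $w(0)=0$, we have $\|\alpha\|_1\le C(\operatorname{var}\phi+V\|\phi\|_\infty)$. Furthermore,
$$\psi(k+1)=(1-\theta\delta(k+1))\psi(k)+\alpha(k).$$
Multiply this by $\Pi(k+1)$ and sum, using $\Pi(k)\psi(k)\to0$. We get
$$\psi(k)=-\Pi(k)^{-1}\sum_{j\ge k}\Pi(j+1)\alpha(j).$$
So $\|\psi\|_1\le C\|\alpha\|_1/\varepsilon$ by (4.18). The recursion then gives $\operatorname{var}\psi\le C\|\alpha\|_1$. As $\psi(k)\to0$, summation by parts and (4.13) bound (4.22) by $C\omega\operatorname{var}\psi$. ∎

*Proof of Theorem 3.1(i)–(iii).* Apply Lemma 4.6 to $\phi=1_{[0,k]}/\lambda$ and to $\phi=1/\lambda$. Both are bounded by $M$ and have variation at most $C(1+V)$. The denominator in (2.1) is at least $1/M$, so $d_{\rm K}(\pi,\bar p)\le C(1+V)\omega$. With (4.19), this proves (i).

By (4.22), $\|q-\bar q\|_1\le C\|\zeta\|_1$. So (2.1) and (4.19) give
$$d_{\rm TV}(\pi,p)\le C(\|\zeta\|_1+\varepsilon).$$
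Now (ii) follows from (4.16) and Lemma 4.5(c).

For a non-resonant pair, Lemma 4.5(a) or (c) provides $\Lambda$ with $\|g-\Lambda*\kappa\|_*$ as small as we wish. For fixed $\Lambda$, both $[\Lambda]_\varepsilon$ and $[\Lambda]_{\sqrt\omega}$ tend to $0$. Hence (4.12), (4.16) and (4.17) give
$$\|\zeta\|_1=o(1),\qquad \sup_{k>k_\varepsilon}|\zeta(k)|=o(\varepsilon).$$
This proves the first claim of (iii). By (4.20) and $J(k)=-\sum_{j>k}\delta(j)q(j)$,
$$|q(k)-\bar q(k)|\le|\zeta(k)|+C\varepsilon\|q-\bar q\|_1=o(\varepsilon)$$
uniformly in $k>k_\varepsilon$. The second claim now follows from (2.1), (4.19) and $q\le C\varepsilon$. ∎

### 4.4 The resonant case

We prove Theorem 3.1(iv). The idea is that the two clocks keep a fixed relative phase during a busy period until the queue enters the upper level. At low queue lengths, most events occur while this phase is intact.

Let $\ell=\lfloor1/\varepsilon\rfloor$. Here $\pi=q$, and (2.b) and (2.c) hold with $M=1$, while $V=1$. For $0\le k\le\ell$ we have $J(k)=q(0)$ and $p(k)=p(0)\ge c\varepsilon$. Part (i) and (4.13), both applied at $\ell$, yield
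$$\theta J(k)=p(0)+o(\varepsilon),\qquad 0\le k\le\ell. \tag{4.23}$$

**(1st step)** We show that few events are out of phase. In a busy period that reaches $\ell+1$, *mark* the part that starts just after the first arrival to $\ell+1$ and ends just after the last departure. Let $\beta$ be the rate of marked periods. Let $\eta\le q(0)$ be the mean total, per unit time, of the values of $R_e$ at their ends. Let $m_k'$ be the part of $m_k$ contributed by marked events.

Before a busy period becomes marked, $\delta(L)=0$, and so $R_d-R_e+a(L-1)\in s\mathbb Z$. Thus, for $k\ge1$, the measure $m_k-m_k'$ is carried by
$$\mathcal L_k=a(1-k)+s\mathbb Z.$$

Let $0\le k\le\ell$, and sum the increments of $f(X)=\mathbb E[(Z_k-u)^-\mid X]$ over the marked periods. Whether an event is marked is known before its new variable is drawn. So the computation that gave (4.10) now gives
$$\theta^{-1}m_k'(\kappa_u)+\varepsilon\mathbb P(L>\ell,Z_k<u)=\beta(f_{\rm end}-f_{\rm start}), \tag{4.24}$$
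where $f_{\rm start}$ and $f_{\rm end}$ are the mean values of $f$ at the two ends of a marked period.

On $\{L>\ell\}$ we have $Z_k\ge-R_e$. At the start of a marked period $R_e$ is a fresh copy of $T_A$, so $0\le f_{\rm start}\le1+u^+$. At the end, $Z_k=T_S-R_e+D_k$ with a fresh $T_S$, so
$$\eta+\beta(k+u-1)\le\beta f_{\rm end}\le\eta+\beta(k+|u|).$$
For $u\le0$, (4.24) therefore implies
$$\eta+\beta(k+u-2)\le\theta^{-1}m_k(\kappa_u)+\varepsilon\mathbb P(R_e>-u).$$

With $(k,u)=(\ell,0)$, this and (4.12) give $\beta\le C\varepsilon^2$. Next take $(k,u)=(0,-\varepsilon^{-1/2})$. The measure $m_0$ is carried by $(0,\infty)$, and $\|\kappa_u1_{(0,\infty)}\|_*\to0$ as $u\to-\infty$. So (4.12) and (4.2) give $\eta=o(\varepsilon)$.

Finally, (4.24) also gives $m_k'(\kappa_u)\le\theta(\eta+\beta(k+|u|))$ for all $u$. Hence, for each fixed $B$,
$$m_k'([-B-s,B+s])\le C_B\varepsilon^2k+o(\varepsilon),\qquad\text{uniformly in }k\le\ell. \tag{4.25}$$

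**(2nd step)** We find many $k$ at which $q(k)$ is too large. The function $\Gamma(z)=s\sum_{u\in z+s\mathbb Z}g(u)$ is continuous and $s$-periodic, and its series converges uniformly. By (4.8), its Fourier coefficient is $1$ at $t=0$ and $|1-e^{\mathrm ita}|^2/t^2$ at each other $t\in(2\pi/s)\mathbb Z$. These coefficients are summable and nonnegative. Since $0<a<s$, it follows that $\Gamma(0)>1$.

We can therefore choose $\gamma,\gamma'>0$ and $B$ such that
$$s\sum_{u\in\mathcal L_k,\,|u|\le B}g(u)\ge1+2\gamma\qquad\text{for all }k\in\mathcal K\equiv\{k\ge1:\operatorname{dist}(0,\mathcal L_k)<\gamma'\}.$$
The set $\mathcal K$ has positive density. This follows from periodicity if $a/s$ is rational, and from equidistribution otherwise.

Let $g^{[k]}=s\sum_{u\in\mathcal L_k,|u|\le B}g(u)\tau_u$. Then $0\le g^{[k]}\le1_{[-B-s,B+s]}$ everywhere, and $g^{[k]}\le g$ on $\mathcal L_k$. Consequently,
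$$m_k(g)\ge m_k(g^{[k]})-m_k'([-B-s,B+s]).$$
Apply (4.17) to the translates of the measure in Lemma 4.5(b), and use (4.23). This gives $m_k(\tau_u)=p(0)+o(\varepsilon)$, uniformly in $|u|\le B$ and $k_\varepsilon<k\le\ell$. Together with (4.25) and the first bound of (4.17), we obtain
$$q(k)\ge(1+2\gamma)p(0)-C_B\varepsilon^2k-o(\varepsilon),\qquad k\in\mathcal K,\quad k_\varepsilon<k\le\ell.$$

Fix $x\in(0,1)$ so small that $C_Bx\varepsilon\le\gamma p(0)$ for all small $\varepsilon$. Then $q(k)-p(k)\ge\gamma p(0)-o(\varepsilon)$ on $\mathcal K\cap(k_\varepsilon,x/\varepsilon]$. The size of this set is of order $1/\varepsilon$, and $p(0)\ge c\varepsilon$. This proves (iv). ∎

### 4.5 Proofs of the corollaries

*Proof of Corollary 3.1.* By (3.2) and bounded convergence, both $\Pi(x_n)$ and the product in (3.1) at $k=x_n$ tend to $\exp(\int_0^x2b/\sigma^2)$. Both are at most $Ce^{-cx}$. So $n^{1/2}p^{(n)}(x_n)\to h(x)$ in $L^1$, and also at every $x>0$ where the first limit in (3.2) holds. The claims for non-resonant pairs now follow from Theorem 3.1(iii).

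For weak convergence in general, fix $y\in(0,\infty]$ and take $\phi(k)=1(k\le n^{1/2}y)/\lambda^{(n)}(k)$. By (2.1), it suffices to show that (4.22) tends to $0$.

By (4.21) and dominated convergence, $\psi(x_n)$ converges boundedly for almost every $x$. The functions $x\mapsto n^{1/2}\zeta(x_n)$ are uniformly bounded, and by (4.13) their integrals over intervals tend to $0$. So their integrals against any fixed integrable function tend to $0$. It follows that $\sum_{k\le n^{1/2}z}\zeta(k)\psi(k)\to0$ for each finite $z$.

For $z\ge M$ and $k>n^{1/2}z$, we have $J(k)\ge0$, so $|\zeta(k)|\le2q(k)-\zeta(k)$. Lemma 4.3 and Markov's inequality give
$$\sum_{k>n^{1/2}z}|\zeta(k)|\le C/z+C\omega.$$
Let $n\to\infty$ and then $z\to\infty$. ∎

*Proof of Corollary 3.2.* By (3.3), conditions (2.b) and (2.c) hold for large $n$ with a common $M$, and $V$ is bounded.

The logarithm of the product in (3.1) at $k=x_n$ differs from $\int_0^x2b/\sigma^2$ by at most $Cr_n(1+x)$. Both quantities are at most $C-cx$. Also, $\lambda^{(n)}(x_n)=\lambda_\infty(x)+O(n^{-1/2})$ outside a bounded set of measure $O(n^{-1/2})$. Hence
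$$\int_0^\infty(1+x)\,\big|n^{1/2}p^{(n)}(x_n)-h(x)\big|\,dx\le Cr_n. \tag{4.26}$$
With Theorem 3.1(i), this gives the upper bound on $d_{\rm K}$. The lower bound holds because $(0,n^{-1/2})$ has $\nu^{(n)}$-measure zero and $\nu$-measure at least $cn^{-1/2}$.

For the mean, write
$$\frac{n^{-1/2}k}{\lambda^{(n)}(k)}=\phi(k)+\frac{k\,\delta(k)}{b_K^{(n)}}.$$
This $\phi$ vanishes on the last level, and its supremum and variation are bounded in $n$. Apply Lemma 4.6 to $\phi$, and apply (4.14) and (4.20) to the second term. We find that the means of the left side under $q$ and $\bar q$ differ by $O(\omega)$. The same is true for $1/\lambda^{(n)}$ by Lemma 4.6. The claim follows from (2.1), (4.19) and (4.26). ∎

## 5 Concluding remarks

By (4.8), a pair is non-resonant exactly when every zero of $\widehat\kappa$ is also a zero of $\widehat g$. The identity (4.10) controls $m_k$ only away from the zeros of $\widehat\kappa$, whereas $q(k)$ depends on $m_k$ through $g$. This explains the dichotomy between parts (iii) and (iv) of Theorem 3.1. The queue in (iv) satisfies the assumptions of [8], so the weak convergence proved there cannot be strengthened to a local limit theorem without a further condition.

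Three questions are left open. For a resonant pair, we have not classified the speeds for which the total variation error vanishes. If $F$ is neither arithmetic nor spread out, we obtain convergence in total variation but no rate. Finally, (2.b) excludes drifts that are unbounded on the diffusion scale, as do the assumptions of [8, 9].

## Appendix

### A.1 Proof of Lemma 2.1

By (2.b), it suffices to treat the normalized queue. Start from any state, and number the customers in order of service. Let $T_S(i)$ be the work of customer $i$, let $T_A(i)$ be the time from its arrival to the next one, and let $W_i$ be the workload it finds. Only large $i$ matter below.

Put $\ell=\lfloor M/\varepsilon\rfloor$, and consider the work of all customers other than the $\ell$ most recent arrivals. While this work is positive, the queue length exceeds $\ell$, so the work decreases at rate at least $1+\varepsilon/M$. At arrival $i$ it increases by at most $T_S(i-\ell)$. Its value $W_i'$ just before that arrival thus satisfies
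$$W'_{i+1}\le\big(W_i'+T_S(i-\ell)-(1+\varepsilon/M)T_A(i)\big)^+.$$
The increments are i.i.d. with negative mean, so $(W_i')$ is tight. Since $W_i\le W_i'+\sum_{j=1}^\ell T_S(i-j)$, the sequence $(W_i)$ is tight too. In particular, $\liminf_iW_i<\infty$ a.s.

We also have
$$W_{i+1}\le\big(W_i+T_S(i)-(1-M\varepsilon)T_A(i)\big)^+.$$
By (2.a), this increment is negative with positive probability if $\varepsilon_0$ is small. So for each $B$ there is a $j$ such that, on $\{W_i\le B\}$, the event $W_{i+j}=0$ has conditional probability bounded away from $0$, given the variables of the earlier customers.

Hence $W_i=0$ infinitely often a.s., and $\liminf_i\mathbb P(W_i=0)>0$. At each such arrival the process restarts from $(1,T_A,T_S)$. By the elementary renewal theorem, the number of customers in a cycle has finite mean. By Wald's identity, so does the cycle length.

The normalized occupation measure of a cycle is therefore stationary (see [1, Chapters VI and VII]). It is the limit of the time averages from every initial state, so it is the only stationary distribution. ∎

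### A.2 Proof of the claims in Remark 3.1

Take $\lambda\equiv1$ and $\mu(k)=(1-\varepsilon)^{-1}$ for $k\ge1$. Then $V=0$, $\pi(0)=\varepsilon$ and $\sum_{j>k}p(j)=(1-\varepsilon)^{\theta(k+1)}$. If $\theta\ne1$, then $|\pi(0)-p(0)|\ge c\varepsilon$. Under third moments this is at least $c\,\omega$, which proves the first claim.

Now let $T_S$ be exponential and $\mathbb E[T_A^3]=\infty$, so that $\omega/\varepsilon\to\infty$. The classical $GI/M/1$ formula (see [1]) is $\sum_{j>k}\pi(j)=(1-\varepsilon)z^k$, where $t>0$ and $z\in(0,1)$ solve
$$z=1-(1-\varepsilon)t=\mathbb E[e^{-tT_A}].$$
Since $\mathbb E[T_A^2]/2=1/\theta$, this equation reads $\varepsilon=t(\theta^{-1}-\Omega(t))$, where
$$\Omega(t)=t^{-2}\,\mathbb E\big[1-tT_A+\tfrac12t^2T_A^2-e^{-tT_A}\big]\ge c\,\mathbb E[T_A^2(tT_A\wedge1)].$$
In particular $t\ge\theta\varepsilon$. From $|\xi|\le\max(T_A,T_S)$ we get $\omega\le\mathbb E[T_A^2(\varepsilon T_A\wedge1)]+6\varepsilon$. So $\Omega(t)\ge c\,\omega$, and therefore $t\ge\theta\varepsilon(1+c\,\omega)$.

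At $k=\lfloor1/\varepsilon\rfloor$, the tail of $\pi$ is thus at most $e^{-\theta-c\omega+O(\varepsilon)}$, while the tail of $p$ equals $e^{-\theta+O(\varepsilon)}$. This proves the second claim. ∎
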